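# Probability Maximization with Random Linear Inequalities: Sampling Lower Bounds and a Matching Scheme in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast the probability of $|\xi^Tx|\le 1$ can be maximized over a convex set from $N$ independent samples, when $\xi$ is uniform on an origin-symmetric convex body $K\subset\mathbb R^n$. The dimension is fixed, $K$ lies between two fixed balls, and the probability is bounded away from zero on the feasible set. The stochastic approximation schemes of Bardakci, Lagoa and Shanbhag observe the Minkowski functional of $K$ at Gaussian points. With this information, the minimax expected optimality gap is shown to be of order $N^{-1/2-2/(n-2)}$ for every $n\ge7$. With samples of $\xi$ itself, it is of order $N^{-1/2-1/n}$ for every $n\ge3$. The lower bounds hide the tilt of a cylinder behind a random cross-section. They are matched, without logarithmic factors, by a scheme that uses a convex hull as a control variate.

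## I. INTRODUCTION

We study the number of samples needed to solve

$$\max_{x\in X} f(x)\triangleq \operatorname{Prob}\{|\xi^Tx|\le1\},\tag{1}$$

where $X\subset\mathbb R^n$ is closed and convex and $\xi$ is uniform on an origin-symmetric convex body $K$. Unlike most chance-constrained problems, (1) has a convex reformulation, because $1/f$ is convex [7]. The values of $f$ are volume ratios, however, and must be estimated. Three lines of work bear on the cost of doing so.

*Stochastic approximation.* Bardakci, Lagoa and Shanbhag [6] write $f$ as a multiple of a Gaussian expectation whose integrand involves the Minkowski functional of $K$. For a smoothed problem, they state that $O(\varepsilon^{-2-\delta})$ samples give accuracy $\varepsilon$, for any $\delta>0$. Their later work with Jalilzadeh [5] obtains $O(\varepsilon^{-6-\delta})$ for a regularized variance-reduced scheme. The exponent 2 cannot be improved for general stochastic oracles [15], but the hard instances there are not of the form (1).

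*Sample averages.* Given samples of $\xi$, one may maximize the empirical probability (cf. [14]). Slabs form a Vapnik–Chervonenkis class, so the expected gap is $O(\sqrt{n/N})$.

*Estimation of volumes and integrals.* The optimal rate for estimating the volume of a convex body from uniform samples is $N^{-1/2-1/(n+1)}$; see Korostelev and Tsybakov [13], Gayraud [9], and Baldin and Reiß [3]. For randomized integration of a convex function of $n-1$ variables, it is $N^{-1/2-2/(n-1)}$ [11]. These are the closest results known to us, and they are the natural benchmarks for estimating a value of $f$. Their lower bounds do not transfer to (1), since one can find a good decision without knowing its value.

**Contributions.** Under the assumptions of Problem 1 below, we determine the minimax expected gap up to constants.

1. From values of the Minkowski functional at Gaussian points, it is $N^{-1/2-2/(n-2)}$ for $n\ge7$. The lower bound covers the schemes of [6], whatever their step sizes, batch sizes and smoothing.
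2. From samples of $\xi$, it is $N^{-1/2-1/n}$ for $n\ge3$.

Thus the exponent 2 in the sample complexity is the best that holds in all dimensions, although it can be lowered in each fixed dimension. Both rates are also strictly faster than the benchmarks above. The reason is that nearly optimal decisions can disagree only on a part of $K$ whose boundary is nearly ruled, and random convex hulls approximate such a part unusually well. To our knowledge, both the lower and the upper bounds are new. They concern sample size in fixed dimension, and we make no claim about running time.

**Organization of paper.** Section II collects notation and two known results, and Section III states the main theorem. Section IV proves the upper bounds, while Section V constructs the examples that prove the lower bounds. Section VI concludes. Three proofs are deferred to the Appendix.

## II. NOTATION AND PRELIMINARY RESULTS

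### A. Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $|A|$ for the volume of $A$ in the relevant dimension. A *symmetric body* is a compact convex set $K=-K$ with nonempty interior. Its Minkowski functional is $\|y\|_K\triangleq\inf\{s>0:y\in sK\}$. We set

$$\Sigma_x\triangleq\{y:|y^Tx|\le1\},\qquad F_K(x)\triangleq|K\cap\Sigma_x|,$$

so that $f=F_K/|K|$. Total variation distance is denoted by TV. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters $n,\rho,R$ of Problem 1.

**Definition 1 (Macbeath region):** For a convex body $S$ and an interior point $y$, let $M_S(y)\triangleq S\cap(2y-S)$, and let $r_S(y)$ be the distance from $y$ to $\partial S$. If $S$ lies in a hyperplane, the interior and boundary are taken in that hyperplane.

### B. Preliminary Results

**Lemma 1:** For every symmetric body $K$, the function $1/F_K$ is convex on $\mathbb R^n$.

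*Proof:* See [7, Lemma 6.2]. Equivalently, apply Busemann's theorem [8] to $K\times[-1,1]$. ∎

**Lemma 2:** Let $Y_1,\dots,Y_N$ be i.i.d. in $\mathbb R^n$. If every closed halfspace containing $y$ has probability at least $\alpha>0$, then

$$\operatorname{Prob}\{y\notin\operatorname{conv}(Y_1,\dots,Y_N)\}\le 2\cdot2^{-N\alpha/(3n+1)}.$$

*Proof:* By Hayakawa, Lyons and Oberhauser [10, Theorems 14 and 16], the hull of $\lceil3n/\alpha\rceil$ samples contains $y$ with probability at least $1/2$. Split the samples into blocks of that size. ∎

## III. PROBLEM STATEMENT

**Problem 1:** Fix $n$, $\rho\in(0,1)$ and $R\ge2\sqrt n$. An *instance* of (1) consists of a symmetric body $K$ with $R^{-1}B\subset K\subset RB$ and a nonempty closed convex set $X$ on which $f\ge\rho$.

The lower bound on $f$ is also assumed in [6]. Since $F_K(x)\lesssim1/\|x\|$, it gives $\|x\|\lesssim1$ on $X$. Hence a maximizer $x^*$ exists.

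A *scheme* is any measurable, possibly randomized, rule that returns a point $\hat x\in X$. It knows $X$ and learns about $K$ through $N$ independent observations of one of two kinds.

- **Model G:** pairs $(\zeta_i,\|\zeta_i\|_K)$ with $\zeta_i\sim\mathcal N(0,I_n)$.
- **Model U:** points $\xi_i$ uniform on $K$.

The sampled gradients in the schemes (m-SA) and (m-ac-VSSA) of [6] are computed from the observations of Model G. In either model, define

$$\mathcal E_N\triangleq\inf_{\text{schemes}}\ \sup_{(K,X)}\ \mathbb E[f(x^*)-f(\hat x)].$$

**Theorem 1 (Sharp rates):** Consider Problem 1. For all sufficiently large $N$, the following hold.

(i) In Model G with $n\ge7$, $\ \mathcal E_N\asymp N^{-\frac12-\frac2{n-2}}$.

(ii) In Model U with $n\ge3$, $\ \mathcal E_N\asymp N^{-\frac12-\frac1n}$.

*Proof:* Combine Theorem 2 with Propositions 2 and 3. ∎

The corresponding sample complexities are $\Theta(\varepsilon^{-2(n-2)/(n+2)})$ and $\Theta(\varepsilon^{-2n/(n+2)})$.

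**Remark 1:** Observations of $K$ can be used to simulate those of $K\times[-1,1]^l$. Replacing $X$ by $X\times\{0\}$ and enlarging $R$, we obtain $\mathcal E_N\lesssim N^{-9/10}$ in Model G for $n\le6$, and $\mathcal E_N\lesssim N^{-5/6}$ in Model U for $n\le2$. We do not claim that these two bounds are sharp.

To treat the models together, put $\beta=1$ in Model G and $\beta=0$ in Model U, and let

$$b\triangleq\frac{2(1+\beta)}{n-2\beta},\qquad \gamma\triangleq\frac{1-b}2,\qquad \varepsilon_N\triangleq N^{-(1+b)/2}=N^{\gamma-1}.$$

Theorem 1 asserts that $\mathcal E_N\asymp\varepsilon_N$. From now on $n$ is in the stated range, so that $0<b<1$, and $N$ is large.

## IV. A CONVEX HULL SCHEME

### A. The scheme

We use $2N$ observations, which affects only the constants. The first half builds a polytope inside $K$, and the second half corrects for what it misses. This two-step idea comes from volume estimation [9], [13].

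Let $Y_i=\zeta_i/\|\zeta_i\|_K$ in Model G and $Y_i=\xi_i$ in Model U. Put $P\triangleq\operatorname{conv}(\pm Y_1,\dots,\pm Y_N)\subset K$, which is almost surely a symmetric body. For $N<i\le2N$ in Model G, let $\omega_i=\zeta_i/\|\zeta_i\|$ and

$$Z_i(x)\triangleq F_P(x)+|B|\Big(\max\{\|\omega_i\|_K,|\omega_i^Tx|\}^{-n}-\max\{\|\omega_i\|_P,|\omega_i^Tx|\}^{-n}\Big).$$

In Model U, let

$$Z_i(x)\triangleq|K|\Big(\mathbf 1\{\xi_i\in\Sigma_x\setminus P\}+\mathbf 1\{\xi_i\in P\}\frac{F_P(x)}{|P|}\Big).$$

The scheme returns a measurable choice of

$$\hat x\in\arg\max_{x\in X}\hat F(x),\qquad \hat F\triangleq\frac1N\sum_{i=N+1}^{2N}Z_i.\tag{CH}$$

The maximum exists by upper semicontinuity. The unknown factor $|K|$ in Model U does not affect $\hat x$.

Write $F=F_K$ and $e=\hat F-F$. We have $|Z_i|\lesssim1$ and $\mathbb E[Z_i(x)\mid P]=F(x)$, using polar coordinates in Model G.

### B. Geometry of nearly optimal decisions

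If $F(x)<|K|$, let $D_x\triangleq\operatorname{conv}(K\cap\partial\Sigma_x)$ be the hull of the two sections that bound the slab. Otherwise let $D_x\triangleq\emptyset$. The next lemma says that where $F$ is nearly flat, almost all the volume lost by moving $x$ lies in $D_x$. The proof applies Lemma 1 to a trimmed body.

**Lemma 3:** If $\Delta>0$ and $F(x\pm v)\ge F(x)-\Delta$ for both signs, then

$$\big|(K\cap\Sigma_x)\setminus(\Sigma_{x+v}\cup D_x)\big|\le9\Delta .$$

*Proof:* Call the left side $\ell$. We first show that

$$\min\{F(x),|K|-F(x)\}\le2|D_x|.\tag{2}$$

We may assume $F(x)<|K|$. Let $\tau=1/\|x\|$, and let $A(t)$ be the volume of the section of $K$ orthogonal to $x$ at signed distance $t$ from the origin. By the Brunn–Minkowski inequality, the even function $A$ is log-concave and $|D_x|\ge2\tau A(\tau)$. If $A(\tau)\ge A(0)/2$, then $F(x)\le4\tau A(\tau)$. Otherwise $A(t)\le A(\tau)2^{1-t/\tau}$ for $t\ge\tau$, so $|K|-F(x)\le2\tau A(\tau)/\ln2$. This proves (2).

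Now $\ell\le\min\{F(x),|K|-F(x+v)\}\le2|D_x|+\Delta$. We are therefore done unless $D\triangleq|D_x|>4\Delta$.

In that case let $K'=(K\setminus\Sigma_x)\cup D_x$. This set is compact and symmetric. It is also convex: for a segment with endpoints in $K'$, the part lying in $\Sigma_x$ has both endpoints in $D_x$. Since $K\setminus K'\subset\Sigma_x$,

$$F_{K'}(x)=D,\qquad F_{K'}(x-v)\ge D-\Delta,\qquad F_{K'}(x+v)\ge D-\Delta+\ell.$$

Lemma 1 for $K'$ gives $\frac2D\le\frac1{D-\Delta}+\frac1{D-\Delta+\ell}$. Hence $\ell\le2\Delta\frac{D-\Delta}{D-2\Delta}\le3\Delta$. ∎

Next we show that inside $D_x$, the hull $P$ behaves as though the dimension were $n-1$. We need an estimate on sections.

**Lemma 4:** Let $S$ be an $(n-1)$-dimensional convex body of diameter at most $2R$. For every $\eta>0$,

$$\int_S r_S(y)^\beta\min\Big\{1,\Big(\frac{\eta\, r_S(y)^\beta}{|M_S(y)|}\Big)^2\Big\}\,dy\lesssim\eta^b .$$

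*Proof:* See Appendix.

Fix $q\triangleq8n/\gamma$ and define the deterministic measure

$$\nu(A)\triangleq\int_{A\cap K}r_K(y)^\beta\operatorname{Prob}\{y\notin P\}^{2/q}\,dy .$$

**Lemma 5:** For all $x$ and $v$, $\ \nu(D_x\setminus\Sigma_{x+v})\lesssim N^{-b}\|v\|^{2\gamma}$.

*Proof:* See Appendix.

### C. Rate of convergence

Let $L_\Delta\triangleq\{x\in X:F(x)\ge F(x^*)-\Delta\}$, which is convex by Lemma 1. We also use the strip $\Gamma(x,\tau)\triangleq\{y\in K:\big||y^Tx|-1\big|\le R\tau\}$. It satisfies

$$|\Gamma(x,\tau)|\lesssim\tau,\qquad K\cap(\Sigma_x\triangle\Sigma_{x'})\subset\Gamma(x,\tau)\ \text{ if }\|x-x'\|\le\tau.\tag{3}$$

The volume bound is trivial if $R\tau\ge1/2$. Otherwise the strip is empty unless $\|x\|\ge1/(2R)$, and then it lies in two slabs of width at most $4R^2\tau$.

**Proposition 1:** If $\Delta\ge1/N$ and $x,x'\in L_\Delta$, then

$$\|e(x)-e(x')\|_{L^q}\lesssim\sqrt{\Delta\log N/N}+\varepsilon_N\|x-x'\|^\gamma .$$

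*Proof:* See Appendix.

**Theorem 2 (Upper bound):** In Model G with $n\ge7$ and in Model U with $n\ge3$, the scheme (CH) satisfies $\mathbb E[f(x^*)-f(\hat x)]\lesssim\varepsilon_N$ on every instance.

*Proof:* Fix $\Delta\ge\varepsilon_N$ and let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, choose a $2^{-j}$-net in $L_\Delta$ with $\lesssim2^{jn}$ points. Link each point of the first net to $x^*$, and each point of a later net to a nearest point of the preceding one.

The maximum of $m$ variables has $L^q$ norm at most $m^{1/q}$ times their largest $L^q$ norm. By Proposition 1, the maximum of $|e(x)-e(x^*)|$ over the last net therefore has $L^q$ norm

$$\lesssim\sum_{j=0}^J2^{j\gamma/8}\Big(\sqrt{\Delta\log N/N}+\varepsilon_N2^{-j\gamma}\Big)\lesssim\sqrt{\Delta\varepsilon_N}.$$

Here we used $\sqrt{\Delta/N}=N^{-\gamma/2}\sqrt{\Delta\varepsilon_N}$.

Now consider a ball of radius $1/N$ about a point of the last net. By (3), $F$ and $F_P$ oscillate on it by $\lesssim1/N$. The oscillation of $Z_i$ is bounded and, given $P$, has mean $\lesssim1/N$. In Model U this follows from (3). In Model G it holds because $\|\omega_i\|_P\ge\|\omega_i\|_K\ge1/R$, so that $Z_i$ is uniformly Lipschitz. By Bernstein's inequality, the oscillation of $e$ on the ball has $L^q$ norm $\lesssim1/N$. Its maximum over all these balls has norm $\lesssim N^{\gamma/8-1}\le\varepsilon_N$. Hence

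$$\Big\|\sup_{x\in L_\Delta}|e(x)-e(x^*)|\Big\|_{L^q}\lesssim\sqrt{\Delta\varepsilon_N}.$$

If $\Delta/2<F(x^*)-F(\hat x)\le\Delta$, then $\hat x\in L_\Delta$ and $e(\hat x)-e(x^*)>\Delta/2$. By Markov's inequality, this event has probability $\lesssim(\varepsilon_N/\Delta)^{q/2}$. Summing over $\Delta=2^l\varepsilon_N$ gives

$$\mathbb E[F(x^*)-F(\hat x)]\lesssim\varepsilon_N\sum_{l\ge0}2^{l(1-q/2)}\lesssim\varepsilon_N .$$

Finally, divide by $|K|\asymp1$. ∎

**Remark 2:** In Model U the scheme commutes with linear changes of coordinates. By John's theorem, its bound then holds for all symmetric bodies, with a constant depending only on $n$ and $\rho$.

## V. WORST-CASE EXAMPLES

Write $y=(t,u,z)\in\mathbb R\times\mathbb R^d\times\mathbb R$, where $d=n-2$. Put $p=(1+\rho)/2$ and $\lambda_0=(1-p)/4$. In both examples the feasible set is the segment

$$X_0\triangleq\{x_\lambda=p^{-1}(1,0,\lambda):|\lambda|\le\lambda_0\}.$$

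For a concave $C^1$ function $\Phi:[-1,1]^{d+1}\to[\frac12,2]$, let

$$K_\Phi\triangleq\{|t|\le1,\ \|u\|_\infty\le1,\ -\Phi(-t,-u)\le z\le\Phi(t,u)\}.$$

We say that $K_\Phi$ has *tilt* $\delta\ne0$ if $\partial_t\Phi/\delta\in[\frac12,2]$ everywhere.

**Lemma 6:** If $K_\Phi$ has tilt $\delta$ and $|\delta|$ is small enough in terms of $\rho$, then $(K_\Phi,X_0)$ is an instance. Moreover, $f(x^*)-f(x_\lambda)\ge\lambda_0|\delta|/32$ whenever $\lambda\delta\ge0$.

*Proof:* The set $K_\Phi$ is a symmetric body between $\frac12B$ and $2\sqrt nB$. By symmetry, $F(x_\lambda)=2\int A_u(\lambda)\,du$, where $A_u(\lambda)$ is the area of $\{(t,z):0\le z\le\Phi(t,u),\ |t+\lambda z|\le p\}$.

For $0\le z\le2$, the lines $t=\pm p-\lambda z$ stay in $|t|<1$. Each meets the graph of $\Phi(\cdot,u)$ at a single point $(t_\pm,z_\pm)$, and

$$A_u'(\lambda)=-\tfrac12(z_+^2-z_-^2).$$

Since $t_+-t_-\ge\frac12$, we have $(z_+-z_-)/\delta\ge\frac14$. Also $z_++z_-\ge1$ and $|K_\Phi|\le2^{d+3}$. Hence $\delta^{-1}\frac{d}{d\lambda}f(x_\lambda)\le-\frac1{32}$, which gives the gap. Finally, $f(x_0)=p+O(\delta)$ and $A_u'=O(\delta)$, so $f\ge\rho$ on $X_0$. ∎

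We use Le Cam's method with two priors [17, Chapter 2]. Suppose that priors on bodies of tilts $\delta$ and $-\delta$ give laws of the data within TV distance $1/2$. Under one of these priors, a given scheme chooses the wrong sign of $\lambda$ with probability at least $1/4$. Lemma 6 then yields

$$\mathcal E_N\ge\lambda_0\delta/128.\tag{4}$$

The priors are built from random bumps, a device that goes back to Bakhvalov [2]. Here the bumps do not depend on $t$, and their only role is to mask the tilt. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Each point lies in the supports of at most $2^d$ integer translates of $\chi$.

The coordinates of the coefficient vector $\theta$ are independent, with density $\kappa(s)=\cos^2(\pi s/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Integrating along a line and using Cauchy–Schwarz, we get for every finitely supported vector $h$

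$$\mathrm{TV}(\theta,\theta+h)\le\tfrac\pi2\|h\|.\tag{5}$$

Below, $c_0>0$ is a sufficiently small constant depending only on $n$.

**Example 1 (Model G):** The observations are exact and may lie very close together, so we use bumps at all scales. Let $w_j=2^{-j}N^{-1/d}$ and $a_j=c_02^{-j/4}w_j^2$. Define

$$g_\theta(v)\triangleq1+\frac{\sqrt{1+\|v\|^2}}{8n}+\sum_{j\ge0}\ \sum_{m\in\mathbb Z^d:\ \|w_jm\|_\infty\le3}a_j\theta_{jm}\,\chi(v/w_j-m).$$

The double sum is supported in $[-4,4]^d$ and has $C^2$ norm $O(c_0)$. Thus $g_\theta$ is convex, and so is $G(u,z)\triangleq z\,g_\theta(u/z)$ on $z>0$. Moreover $\partial_zG\in[\frac12,2]$, and $|G(u,z)-z|\le\frac14$ when $\|u\|_\infty\le1$ and $z\le2$.

For $|\delta|\le\frac14$, let $\Phi(t,u)\in[\frac12,2]$ be the solution $z$ of $G(u,z)=1+\delta t$. This function is concave because $G(u,z)-\delta t$ is convex and increasing in $z$. Since $\partial_t\Phi=\delta/\partial_zG$, the body $K=K_\Phi$ has tilt $\delta$. By homogeneity,

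$$\|(t,v,1)\|_K=\max\{|t|,\ \|v\|_\infty,\ g_\theta(v)-\delta t\}.\tag{6}$$

**Proposition 2:** In Model G with $n\ge7$, $\ \mathcal E_N\gtrsim N^{-1/2-2/(n-2)}$.

*Proof:* Almost surely, $\zeta_i$ is a nonzero multiple of a vector $(t_i,v_i,1)$. The $v_i$ are i.i.d. with a bounded (Cauchy) density. Condition on all the $\zeta_i$, and call $i$ *active* if $\max\{|t_i|,\|v_i\|_\infty\}\le2$. For inactive $i$, the value (6) equals this maximum, because $\Phi\ge\frac12$. The data are therefore a fixed function of the numbers $g_\theta(v_i)-\delta t_i$ with $i$ active.

Let $j_i$ be the least $j\ge0$ such that $\|v_l-v_i\|_\infty\ge2w_j$ for all $l\ne i$. For active $i$, choose $m_i\in\mathbb Z^d$ with $\|v_i/w_{j_i}-m_i\|_\infty\le\frac12$. The bump with index $(j_i,m_i)$ occurs in $g_\theta$. It equals 1 at $v_i$ and vanishes at every other $v_l$. In particular, these indices are distinct.

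Let $h$ have the entries $h_{j_im_i}=2\delta t_i/a_{j_i}$ for active $i$, and zeros elsewhere. Then

$$g_{\theta+h}(v_i)-\delta t_i=g_\theta(v_i)+\delta t_i\qquad\text{for all active }i.$$

By (5), the conditional laws of the data under tilts $\delta$ and $-\delta$ are within TV distance $\frac\pi2\|h\|$.

A union bound gives $\operatorname{Prob}\{j_i\ge j\}\lesssim Nw_j^d=2^{-jd}$. Since $d\ge5$,

$$\mathbb E\|h\|^2\lesssim\delta^2N\sum_{j\ge0}2^{-jd}a_j^{-2}\lesssim\delta^2N^{1+4/d}\sum_{j\ge0}2^{-j(d-9/2)}\lesssim(\delta/\varepsilon_N)^2 .$$

Take $\delta$ to be a small constant multiple of $\varepsilon_N$ and apply (4). ∎

**Example 2 (Model U):** Let $w=N^{-1/n}$ and $a=c_0w^2$. For $m\in\mathbb Z^d$ with $\|wm\|_\infty\le2$, put $\chi_m(u)=\chi(u/w-m)+\chi(-u/w-m)$. Define

$$\phi_\theta(u)\triangleq\frac32-\frac{\|u\|^2}{4d}+a\sum_m\theta_m\chi_m(u).$$

On $[-1,1]^d$ this function is even and concave, with values in $[1,\frac74]$. For $|\delta|\le\frac14$, the choice $\Phi=\phi_\theta(u)+\delta t$ gives the sheared cylinder

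$$K=\{|t|\le1,\ \|u\|_\infty\le1,\ |z-\delta t|\le\phi_\theta(u)\}.$$

It has tilt $\delta$, and its volume $V(\theta)=4\int\phi_\theta$ does not depend on $\delta$.

**Proposition 3:** In Model U with $n\ge3$, $\ \mathcal E_N\gtrsim N^{-1/2-1/n}$.

*Proof:* Collect the sample coordinates into $\mathbf t\in[-1,1]^N$, $\mathbf u\in[-1,1]^{dN}$ and $\mathbf z\in\mathbb R^N$. After averaging over $\theta$, the data have density $Q(\mathbf z-\delta\mathbf t)$, where

$$Q(\mathbf s)\triangleq\int_{\Theta(\mathbf s)}\Pi(\theta)\,d\theta,\qquad \Pi(\theta)\triangleq V(\theta)^{-N}\prod_m\kappa(\theta_m),$$

and $\Theta(\mathbf s)\triangleq\{\theta:|s_i|\le\phi_\theta(u_i)\text{ for all }i\}$. We suppress the dependence on $\mathbf u$.

For every $i$ there is an $m$ with $\chi_m(u_i)\ge1$. Since $\Pi$ is bounded with compact support, $Q$ is therefore Lipschitz in $\mathbf s$. It is also nonincreasing in each $|s_i|$.

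Increasing every $|s_i|$ by $\tau a\chi_m(u_i)$ translates $\Theta(\mathbf s)$ by $\tau$ in coordinate $m$. Differentiating at $\tau=0$ shows that, for almost every $\mathbf s$,

$$a\sum_i\chi_m(u_i)\,|\partial_iQ(\mathbf s)|=-\int_{\Theta(\mathbf s)}\partial_m\Pi\,d\theta .$$

By Cauchy–Schwarz, the square of the right side is at most $QI_m$, where $I_m(\mathbf s)\triangleq\int_{\Theta(\mathbf s)}(\partial_m\log\Pi)^2\,\Pi\,d\theta$. All terms on the left are nonnegative, so squaring and summing over $m$ gives

$$\|\nabla Q\|^2\le a^{-2}Q\sum_mI_m .$$

Now integrate over $(\mathbf t,\mathbf u,\mathbf s)$. We have $\int Q=1$. Also $\int I_m=\mathbb E_\theta(\partial_m\log\Pi)^2\lesssim1$, because $\kappa$ has finite Fisher information and $N|\partial_m\log V|\lesssim Nw^{d+2}=1$. There are $\lesssim w^{-d}$ indices $m$, so Cauchy–Schwarz yields

$$\int\|\nabla Q\|\lesssim w^{-2-d/2}=1/\varepsilon_N .$$

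Integrate the derivative of the density over tilts in $[-\delta,\delta]$, and change variables from $\mathbf z$ to $\mathbf s$. The two laws satisfy

$$\mathrm{TV}\le\delta\int|\mathbf t^T\nabla Q(\mathbf s)|\le\delta\int\|\nabla Q\|\lesssim\delta/\varepsilon_N .$$

The middle step holds because $Q$ does not depend on $\mathbf t$, and the mean of $(\mathbf t^T\mathbf g)^2$ over the cube is $\|\mathbf g\|^2/3$. Take $\delta$ to be a small constant multiple of $\varepsilon_N$ and apply (4). ∎

## VI. CONCLUSION

For Problem 1 in a fixed dimension $n\ge7$, the Gaussian information used in [6] permits a gain of order $N^{2/(n-2)}$ over the Monte Carlo rate, and no more. With direct samples of $\xi$ and $n\ge3$, the gain is of order $N^{1/n}$. In both cases, a segment of feasible decisions and a nearly cylindrical body already give the worst rate.

We have not determined the exact rates in the smaller dimensions of Remark 1, or the dependence of the constants on $n$. Our lower bounds do not cover schemes that choose adaptively where to evaluate the Minkowski functional.

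## APPENDIX

*Proof (Lemma 4):* Macbeath regions were brought to the study of random polytopes in [4], and they are counted through polarity in [1]. We use the universal barrier [16] and the volume of its gradient image, in the manner of [12].

Put $k=n-1$ and drop the subscript $S$. We first show that

$$\int_{\{r\ge\tau\}}|M(y)|^{-2}\,dy\lesssim\tau^{-k}\qquad(\tau>0).\tag{7}$$

For $y$ interior to $S$, let $h_y(v)=\max_{y'\in S}v^T(y'-y)$, and let $L=\{h_y\le1\}$ be the polar of $S-y$. Set

$$\Psi(y)\triangleq\int_{\mathbb R^k}e^{-h_y(v)}\,dv=k!\,|L|.$$

The gradient and Hessian of $\log\Psi$ are the mean and covariance of the density $e^{-h_y}/\Psi(y)$. We record three facts.

- Under this density $h_y$ has mean $k$, and $h_y(v)\ge r(y)\|v\|$. Hence $\|\nabla\log\Psi(y)\|\le k/r(y)$.
- The density is at most $1/\Psi(y)$. By Chebyshev's inequality, half its mass lies in an ellipsoid of volume $\lesssim(\det\nabla^2\log\Psi)^{1/2}$. Hence $\det\nabla^2\log\Psi\gtrsim\Psi^2$.
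- The polar of the symmetric body $M(y)-y$ is $\operatorname{conv}(L\cup-L)\subset L-L$. John's theorem and the Rogers–Shephard bound $|L-L|\le4^k|L|$ give $\Psi(y)\gtrsim1/|M(y)|$.

Since $\log\Psi$ is strictly convex, its gradient is injective. It maps $\{r\ge\tau\}$ into a ball of radius $k/\tau$, with Jacobian $\gtrsim|M(y)|^{-2}$. This proves (7).

The surface area of $S$ is $\lesssim1$, so $|\{r\le\tau\}|\lesssim\tau$. On each layer $2^j\tau\le r<2^{j+1}\tau$, apply (7). As $k>3\beta$, the integral in the lemma is

$$\lesssim\tau^{1+\beta}+\eta^2\sum_{j\ge0}(2^j\tau)^{3\beta-k}\lesssim\tau^{1+\beta}+\eta^2\tau^{3\beta-k}.$$

For $\tau=\eta^{2/(n-2\beta)}$, both terms equal $\eta^b$. ∎

*Proof (Lemma 5):* Assume $D_x\ne\emptyset$, so that $\|x\|>1/R$. Let $s=(1-|y^Tx|)/\|x\|$ be the distance from a point $y\in D_x$ to $\partial\Sigma_x$. If $y\notin\Sigma_{x+v}$, then $s\le R^2\|v\|$.

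Fix $y\in D_x$ interior to $K$, with $s>0$. Let $S$ be the section of $K$ through $y$ orthogonal to $x$, and write $M=M_S(y)$ and $r=r_S(y)\ge r_K(y)$. We claim that every closed halfspace $H\ni y$ satisfies

$$\operatorname{Prob}\{Y_1\in H\}\gtrsim s|M|/r^\beta.\tag{8}$$

Since $y\in D_x$, the halfspace contains a point $y'\in K\cap\partial\Sigma_x$. Since $M$ is symmetric about $y$, we have $|H\cap M|\ge|M|/2$. The pyramid $T$ with apex $y'$ and base $H\cap M$ lies in $K\cap H$ and has height at least $s$. Thus $|T|\ge s|M|/(2n)$, which proves (8) in Model U.

For Model G, project orthogonally along the direction from $y$ to a nearest point of $\partial S$. This direction is orthogonal to $x$, and $M$ has width at most $2r$ in it. The projection of $H\cap M$ therefore has $(n-2)$-volume at least $|M|/(4r)$, and that of $T$ has $(n-1)$-volume $\gtrsim s|M|/r$.

Every chord of $K$ that meets $H$ has an endpoint in $H$. Hence the projection of $\partial K\cap H$ covers that of $T$. The map $\omega\mapsto\omega/\|\omega\|_K$ has Lipschitz constant $\lesssim1$ on the unit sphere, so the preimage of $\partial K\cap H$ has spherical measure $\gtrsim s|M|/r$. This proves (8) in Model G.

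Lemma 2 and (8) give

$$\operatorname{Prob}\{y\notin P\}^{2/q}\lesssim\min\Big\{1,\Big(\frac{r^\beta}{Ns|M|}\Big)^2\Big\}.$$

Apply Lemma 4 with $\eta=1/(Ns)$ on each of the two sections of $K\cap\Sigma_x$ at distance $s$ from $\partial\Sigma_x$. Since $b<1$,

$$\nu(D_x\setminus\Sigma_{x+v})\lesssim\int_0^{R^2\|v\|}(Ns)^{-b}\,ds\lesssim N^{-b}\|v\|^{2\gamma}.\qquad∎$$

*Proof (Proposition 1):* Let $W=K\cap(\Sigma_x\triangle\Sigma_{x'})$. We first show that

$$\nu(W)\lesssim\Delta\log N+N^{-b}\|x-x'\|^{2\gamma}.\tag{9}$$

Put $J=\lceil\log_2N\rceil$, $v_j=2^{-j}(x'-x)$ and $x_j=x+v_j\in L_\Delta$. Then

$$\Sigma_x\setminus\Sigma_{x'}\subset(\Sigma_x\setminus\Sigma_{x_J})\cup\bigcup_{j=1}^J(\Sigma_{x_j}\setminus\Sigma_{x_j+v_j}).$$

The measure $\nu$ has bounded density, so by (3) the first set contributes $\lesssim1/N\le\Delta$. For $j\ge1$, the points $x_j-v_j=x$ and $x_j+v_j=x_{j-1}$ lie in $L_\Delta$, and $F(x_j)\le F(x^*)$. Lemma 3 therefore applies at $x_j$. With Lemma 5, it bounds the contribution of the $j$th set by a constant times $\Delta+N^{-b}\|v_j\|^{2\gamma}$. Summing over $j$ and then exchanging $x$ and $x'$ proves (9).

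Next, let $\sigma^2$ be the variance of $Z_i(x)-Z_i(x')$ given $P$. We claim that

$$\sigma^2\lesssim\Delta+\int_{W\setminus P}r_K(y)^\beta\,dy.\tag{10}$$

In Model U, put $g=(F_P(x)-F_P(x'))/|P|\in[-1,1]$. The conditional second moment is $|K|\,(|W\setminus P|+g^2|P|)$. Then (10) follows from

$$g^2|P|\le|F_P(x)-F_P(x')|\le\Delta+|W\setminus P|.$$

In Model G, let $I=\{\tau>0:\tau\omega_i\in W\setminus P\}$. After subtracting the constant $F_P(x)-F_P(x')$, the difference $Z_i(x)-Z_i(x')$ has absolute value at most $n|B|\int_I\tau^{n-1}d\tau$. Ordering the two variables in the square of this integral gives

$$\Big(\int_I\tau^{n-1}d\tau\Big)^2\lesssim\int_I\big(\|\omega_i\|_K^{-1}-\tau\big)\tau^{n-1}d\tau\le R^2\int_Ir_K(\tau\omega_i)\,\tau^{n-1}d\tau .$$

The last step uses $\|\omega_i\|_K^{-1}\le R$ and $1-\|y\|_K\le R\,r_K(y)$. Averaging over $\omega_i$ proves (10).

Bernstein's inequality, applied given $P$, now yields

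$$\|e(x)-e(x')\|_{L^q}\lesssim\|\sigma\|_{L^q}/\sqrt N+1/N .$$

By (10) and Minkowski's integral inequality, $\|\sigma\|_{L^q}^2=\|\sigma^2\|_{L^{q/2}}\lesssim\Delta+\nu(W)$. The proposition follows from (9), since $1/N\le\sqrt{\Delta/N}$ and $\sqrt{N^{-b}/N}=\varepsilon_N$. ∎

## REFERENCES

[1] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18(4), 2022.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31:502–516, 2015. Russian original, 1959.

[3] N. Baldin and M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.*, 126:3716–3732, 2016.

[4] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[5] I. E. Bardakci, A. Jalilzadeh, C. Lagoa, and U. V. Shanbhag. Probability maximization via Minkowski functionals: convex representations and tractable resolution. *Math. Program.*, 199:595–637, 2023.

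[6] I. E. Bardakci, C. Lagoa, and U. V. Shanbhag. Probability maximization with random linear inequalities: alternative formulations and stochastic approximation schemes. arXiv:1802.09682, 2018 version.

[7] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147:303–332, 2010.

[8] H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Nat. Acad. Sci. USA*, 35:27–31, 1949.

[9] G. Gayraud. Estimation of functionals of density support. *Math. Methods Statist.*, 6:26–46, 1997.

[10] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 185:705–746, 2023. arXiv:2101.04250.

[11] C. Katscher, E. Novak, and K. Petras. Quadrature formulas for multivariate convex functions. *J. Complexity*, 12:5–16, 1996.

[12] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16:1274–1290, 2006.

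[13] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[14] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19:674–699, 2008.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
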